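# The Memorization–Diversity Trade-off in Generative Models: Exact Law and Correction of Diversity Bias under Wasserstein Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples from trained generative models are measurably less diverse than real data. Existing theory shows that a finite training set understates diversity, but it does not say what happens to the model fitted to that set. We answer this question for training under the quadratic Wasserstein loss, with no assumption on the architecture or the optimizer. For data of intrinsic dimension $d\ge5$, a generator trained to stationarity that retains $R$ nats about each of its $n$ training examples loses variance of order at least $n^{-2/d}$. We determine the optimal constant for every $R\ge0$, through a water-filling formula involving one universal curve. For every generator on this frontier we compute the leading bias of all smooth statistics and of the RKE score, and for full-dimensional data that of the Vendi score. At $R=0$ and in full dimension, the bias is one step of the fast diffusion equation run backward in time. The effect is polynomially larger than the $O(1/n)$ bias of the training set itself. Finally, we show that a small noise model fitted to the transport residuals cancels it.

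## 1 Introduction

Many generative models are trained by minimizing a distance to the empirical distribution of a finite dataset. Optimal transport distances are a standard choice, both in adversarial networks (Arjovsky et al., 2017) and in autoencoders (Tolstikhin et al., 2018). The trained model is expected to reproduce the variety of the population without storing its training examples.

Farnia, Jalali and Ospanov (2026) tested the first expectation with the Vendi and RKE scores and found a consistent deficit, which grows as the training set shrinks. They proved that the expected log-Vendi score of an i.i.d. sample increases with its size, and suggested that divergence minimization passes the deficit of the sample on to the model. As Farnia, Goli and Gohari (2026) point out, a theorem about the empirical distribution does not establish a deficit for the trained generator. It remains to determine whether training causes a loss of diversity, how large the loss is, and which generators avoid it.

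In this work we settle these questions for the loss $W_2^2$. The deciding quantity is the number $R$ of nats per training example that the generator retains. We prove that the least possible loss of total variance is asymptotically

$$
n^{-2/d}\,\inf\Big\{\int \kappa_d(r(x))\,p(x)^{1-2/d}\,dx\;:\;r\ge0,\ \int r\,dP\le R\Big\},
$$

where $p$ is the data density and $\kappa_d$ depends only on the intrinsic dimension (Theorem 1 and Corollary 2). The value $\kappa_d(0)$ is the constant of the random matching problem. In particular, no generator that retains $o(n)$ nats can fit its training set better than the true distribution does, to leading order.

We then show that the bias of any generator attaining this bound has a rigid form (Theorem 2). This gives exact first-order formulas for its covariance, RKE and Vendi scores (Corollary 1). It also revises the proposed mechanism. The training set is biased only by $O(1/n)$, so a generator that copies it loses very little. The larger deficit arises when a generator minimizes the loss but cannot copy. The form of the bias leads to a correction that needs no knowledge of $p$, $d$ or $R$ (Theorem 3).

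## 2 Related Works

**Diversity scores and diversity bias.** The Vendi and RKE scores are due to Friedman and Dieng (2023) and Jalali et al. (2023). Their convergence under sampling is studied by Bach (2022) and Ospanov and Farnia (2025). Wu and Farnia (2026) report a diversity deficit in language models. The finite-sample results in this line concern the score of a sample from a fixed distribution. Ours concern the distribution produced by training.

**Bias of Wasserstein training.** Bellemare et al. (2017) showed that sample Wasserstein losses can have the wrong minimizer, and Fatras et al. (2020) studied minibatch losses. The closest earlier result is that of Feizi et al. (2017). For Gaussian data they showed that even a one-parameter generator trained in $W_2$ converges only at the rate $n^{-2/d}$. We treat general densities on manifolds and arbitrary generators at every memorization rate, and we identify the constant and the direction of the bias.

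**Random matching.** Dereich et al. (2013) bounded $n^{2/d}\,\mathbb EW_2^2(\widehat P_n,P)$ asymptotically between two multiples of $\int p^{1-2/d}$. Goldman, Huesmann and Trevisan (2024) obtained the limit for non-uniform densities by comparing boundary conditions; see also Huesmann and Wachtel (2026). In these works the target is $P$ itself, whereas our lower bounds must hold against targets chosen after seeing the sample. We borrow the subadditivity method from this literature, and the idea of a sublinear corrector from stochastic homogenization. Lemmas 2 and 6 are essentially known and are proved for completeness.

**Memorization and information.** Feldman (2020) and Brown et al. (2021) showed that accurate prediction can require memorization. Hunt et al. (2026) and Pai et al. (2026) relate memorization in diffusion models to information measures. We use the decoupling argument of Russo and Zou (2016) and Xu and Raginsky (2017). Theorem 1 can also be read as a rate–distortion theorem for unordered point sets, a subject studied by Varshney and Goyal (2006) and Koliander et al. (2018). Here the reconstruction may be any probability measure, which matters most at low rates.

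## 3 Preliminaries

Let $S=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^D$, with empirical measure $\widehat P_n$. Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information.

### 3.1 Data Model

From Section 4.2 on we make the following assumption.

**Assumption 1.** $M\subset\mathbb R^D$ is a $C^1$ embedded submanifold of dimension $d\ge5$. The distribution $P$ has a density $p$ with respect to the volume measure of $M$. This density is bounded, continuous almost everywhere, and zero outside a compact subset of $M$.

The case $M=\mathbb R^d$ is allowed, as are disconnected supports and densities that approach zero. We write $dx$ for the volume measure and $\Pi_x$ for the orthogonal projection onto the tangent space at $x$. We also set

$$h=n^{-1/d},\qquad \alpha=1-2/d .$$

Let $U$ be uniform on $[0,1]^d$. We use two results of Dereich et al. (2013, Proposition 1 and Theorem 2(i)) for $d\ge5$. Every probability measure $\mu$ on $[0,1]^d$ satisfies $\mathbb EW_2^2(\widehat\mu_n,\mu)\le C_dh^2$, and

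$$c_d:=\lim_{n\to\infty}h^{-2}\,\mathbb EW_2^2(\widehat U_n,U)\in(0,\infty).\tag{1}$$

### 3.2 Generators, Memorization and Stationarity

A *generator* is a random probability measure $Q_n$ on $\mathbb R^D$, jointly distributed with $S$. Its training loss is $W_2^2(\widehat P_n,Q_n)$. We fix a measurable choice $\pi_n$ of optimal coupling and draw $(X,Y)$ from it. Thus $X$ is a training point and $Y$ is the generated point matched to it.

**Definition 1.** A sequence $(Q_n)$ has *memorization rate at most $R$* if there are generators $Q_n'$ with
$$\limsup_n I(Q_n';S)/n\le R\qquad\text{and}\qquad \mathbb EW_2^2(Q_n,Q_n')=o(h^2).$$

The auxiliary sequence allows real parameters to be rounded. A model stored in $bn$ bits has rate at most $b\log2$. A network with $o(n/\log n)$ bounded weights has rate $0$, provided its output law is $n^{O(1)}$-Lipschitz in the weights for the distance $W_2$.

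For a vector field $v$, put $s_n(v)=\int(x-y)\cdot v(y)\,d\pi_n$. Moving the outputs along $v$ gives

$$W_2^2\big(\widehat P_n,(\mathrm{id}+tv)_\#Q_n\big)\le W_2^2(\widehat P_n,Q_n)-2t\,s_n(v)+t^2\!\int|v|^2dQ_n.\tag{2}$$

**Definition 2.** The sequence $(Q_n)$ is *stationary* if all $Q_n$ are supported in one fixed ball and $\mathbb E\,s_n(v)=o(h^2)$ for every smooth $v$.

By (2), the second condition holds whenever no step along a fixed smooth field lowers the expected loss by more than $o(h^4)$. It expresses that training has converged.

### 3.3 Vendi and RKE Scores

Let $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, with feature map $\phi$, and let $C_Q=\int\phi\otimes\phi\,dQ$. The population scores are

$$\log\mathrm{Vendi}(Q)=-\operatorname{Tr}(C_Q\log C_Q),\qquad \mathrm{RKE}(Q)^{-1}=\iint k^2\,dQ\,dQ .$$

Their first variations at $P$ involve the functions

$$V_P(x)=-\langle\phi(x),(\log C_P)\phi(x)\rangle,\qquad \Gamma_P(x)=\int k(x,x')^2\,dP(x').$$

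## 4 Limited Memorization and its Effect on Diversity

We begin with an elementary bound that holds at every sample size, and then determine the exact trade-off.

### 4.1 Classical background: a rate–distortion bound

Shannon's distortion–rate function is $\mathrm{Dist}_P(\iota)=\inf\{\mathbb E|X-Y|^2: X\sim P,\ I(X;Y)\le\iota\}$. It equals $d\,e^{-2\iota/d}$ for $P=N(0,\mathrm{Id}_d)$, and it is at least $\frac d{2\pi e}e^{-2\iota/d}$ for $P=U$ (Cover and Thomas, 2006).

**Proposition 1.** Let $P$ have mean $m$ and finite variance. Let $Q_n$ be any generator with finite expected loss, and put $\iota=\log n+I(Q_n;S)/n$. Then
$$\mathbb EW_2^2(\widehat P_n,Q_n)\ge\mathrm{Dist}_P(\iota).$$
If no fixed rescaling of the output about $m$ lowers the expected loss by more than $\varepsilon^2$, then
$$\sqrt{\mathbb E\operatorname{Tr}\operatorname{Cov}(Q_n)}\le\sqrt{\operatorname{Tr}\operatorname{Cov}(P)-\mathrm{Dist}_P(\iota)}+2\varepsilon .$$

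*Proof.* See Appendix A.1.

For standard Gaussian data and $\varepsilon=0$, the generator keeps variance at most $2\iota$ out of $d$. With $d=768$, $n=10^6$ and one nat per example, this is under 4%. The proposition does not give the sharp constant, and it says nothing about statistics other than the variance.

### 4.2 From the bound to the exact trade-off

**Theorem 1 (Memorization frontier).** For each $d\ge5$ there is a continuous, convex, strictly decreasing function $\kappa_d:[0,\infty)\to(0,\infty)$ with the following properties. Let $P$ satisfy Assumption 1, let $R\ge0$, and define

$$\mathcal E_P(R)=\inf\Big\{\int_M\kappa_d(r(x))\,p(x)^{\alpha}dx\;:\;r\ge0,\ \int r\,dP\le R\Big\}.\tag{3}$$

(i) Every sequence with memorization rate at most $R$ satisfies
$$\liminf_n\, n^{2/d}\,\mathbb EW_2^2(\widehat P_n,Q_n)\ge\mathcal E_P(R).$$

(ii) There are generators with $I(Q_n;S)\le Rn$ and $n^{2/d}\,\mathbb EW_2^2(\widehat P_n,Q_n)\to\mathcal E_P(R)$. For $R=0$ one can take $Q_n=P$.

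(iii) We have $\kappa_d(0)=c_d$ and $\kappa_d(r)\ge\frac d{2\pi e}e^{-2r/d}$. For $r>1$, also $\kappa_d(r)\le\frac d{12}(e^{r-1}-1)^{-2/d}$.

*Proof.* See Appendices A.2–A.5.

A minimizer $r$ in (3) is called an *optimal allocation*. It gives the number of nats spent on a training point at $x$. For $R>0$ there is a multiplier $\beta>0$ such that $r(x)$ minimizes $\kappa_d(r)+\beta p(x)^{2/d}r$ for $P$-almost every $x$. Rarer examples therefore receive at least as much memory as common ones. The allocation is unique if $R=0$, or if every level set of $p$ is $P$-null.

## 5 The Exact Form of the Diversity Bias

We call $(Q_n)$ *efficient at rate $R$* if it is supported in a fixed ball, has memorization rate at most $R$, and satisfies $n^{2/d}\,\mathbb EW_2^2(\widehat P_n,Q_n)\to\mathcal E_P(R)$. Theorem 1 supplies two natural examples at $R=0$.

- **A fixed training set.** Any rate-zero generator in a fixed ball that fits the data at least as well as $P$ is efficient. This covers minimizers of the loss over the networks of Section 3.2, when these can represent $P$.
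- **Fresh minibatches.** A minimizer of $Q\mapsto\mathbb EW_2^2(\widehat P_n,Q)$ over *all* distributions is efficient and stationary. This models unlimited capacity and unlimited data, seen in batches of size $n$.

**Proposition 2.** For every $R\ge0$ there is a stationary sequence that is efficient at rate $R$.

*Proof.* See Appendix A.6.

**Theorem 2 (Law of diversity bias).** Let $(Q_n)$ be efficient at rate $R$. Every subsequence has a further subsequence and an optimal allocation $r$ such that, for all smooth $f$,

$$\int f\,dP-\mathbb E\!\int f\,dQ_n=\mathbb E\,s_n(\nabla f)+n^{-2/d}\,\mathcal B(f)+o(n^{-2/d}),\tag{4}$$

where
$$\mathcal B(f)=\frac1{2d}\int_M\operatorname{Tr}\big(\Pi_x\nabla^2f(x)\big)\,\kappa_d(r(x))\,p(x)^\alpha dx .$$

Moreover, $\mathbb E\big(\int f\,d(P-Q_n)\big)^2=o(n^{-2/d})$. If the optimal allocation is unique, no subsequence is needed.

*Proof.* See Appendix A.7.

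For a stationary sequence, the first term on the right of (4) is negligible. If also $R=0$ and $M=\mathbb R^d$, then in the sense of distributions

$$\mathbb E\,Q_n=P-\frac{c_d}{2d}\,n^{-2/d}\,\Delta\big(p^{1-2/d}\big)+o(n^{-2/d}).$$

The fast diffusion equation $\partial_tp=\Delta p^{\alpha}$ is, up to a constant factor, the Wasserstein steepest ascent of the Rényi functional $\int p^\alpha$ (Otto, 2001). Training therefore moves the distribution in the direction in which this entropy falls fastest, whatever the architecture.

**Corollary 1 (Diversity scores).** Let $(Q_n)$ be stationary and efficient at rate $R$. The following hold along the subsequences of Theorem 2.

(a) The covariance satisfies
$$n^{2/d}\big(\operatorname{Cov}(P)-\mathbb E\operatorname{Cov}(Q_n)\big)\to\frac1d\int_M\Pi_x\,\kappa_d(r)\,p^\alpha dx .$$

(b) The RKE score satisfies
$$n^{2/d}\big(\mathbb E\,\mathrm{RKE}(Q_n)^{-1}-\mathrm{RKE}(P)^{-1}\big)\to-2\mathcal B(\Gamma_P).$$
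The limit is strictly positive whenever $\sigma^2\ge 2\operatorname{diam}(\operatorname{supp}P)^2/d$.

(c) If $M=\mathbb R^d$, then $V_P$ is smooth and
$$n^{2/d}\big(\log\mathrm{Vendi}(P)-\mathbb E\log\mathrm{Vendi}(Q_n)\big)\to\mathcal B(V_P).$$
If also $R=0$ and $P$ is uniform on a set, the limits in (b) and (c) are strictly positive for every $\sigma$.

For $\widehat P_n$ in place of $Q_n$, the three differences in parentheses are $O(1/n)$.

*Proof.* See Appendix A.8.

For the total variance we obtain a sharp bound without assuming efficiency.

**Corollary 2 (Memorization–diversity trade-off).** Every stationary sequence with memorization rate at most $R$ satisfies
$$\liminf_n\,n^{2/d}\big(\operatorname{Tr}\operatorname{Cov}(P)-\mathbb E\operatorname{Tr}\operatorname{Cov}(Q_n)\big)\ge\mathcal E_P(R),$$
and some such sequence has limit exactly $\mathcal E_P(R)$.

*Proof.* Let $m$ be the mean of $P$. The deficit is at least
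$$\mathbb E|X-m|^2-\mathbb E|Y-m|^2=\mathbb E|X-Y|^2+2\,\mathbb E\,s_n(\mathrm{id}-m).$$
Theorem 1(i) gives the bound. Proposition 2 and the trace of Corollary 1(a) give equality. ∎

## 6 Residual-Based Correction of the Diversity Bias

Theorem 2 says that training removes a small diffusion from the data distribution. Its coefficients can be read from the optimal coupling and added back, much as decoder noise is used in perceptual compression (Blau and Michaeli, 2019).

Partition $\mathbb R^D$ into cubes $b$ of side $1/\log n$. For each cube with $Q_n(b)>0$, compute
$$\Sigma_b=\frac1{Q_n(b)}\int_{\{y\in b\}}(x-y)(x-y)^\top d\pi_n .$$
To sample from the corrected generator $\widetilde Q_n$, draw $Y\sim Q_n$ and output $Y+\Sigma_{b}^{1/2}\xi$. Here $b$ is the cube containing $Y$, and $\xi$ is independent and uniform on $\{\pm1\}^D$. This adds $O(\log^Dn)$ parameters.

**Theorem 3 (Correction).** Let $(Q_n)$ be stationary and efficient at any rate. Then
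$$\mathbb E\int f\,d\widetilde Q_n=\int f\,dP+o(n^{-2/d})$$
for every smooth $f$. With $\widetilde Q_n$ in place of $Q_n$, the three limits in Corollary 1 are zero.

*Proof.* See Appendix A.9.

This is consistent with Corollary 2 because $(\widetilde Q_n)$ is not stationary. Training it further, at any finite memorization rate, would bring the variance deficit back.

## 7 Conclusion

Under quadratic Wasserstein training, a converged generator must either retain an unbounded amount of information per example or lose variance of order at least $n^{-2/d}$. We determined the optimal constant at every memorization rate, found the form of the bias on the frontier, and gave a correction.

The results are specific to this objective. They do not cover likelihood training, score matching or restricted discriminators. Apart from Proposition 1, they are asymptotic in $n$ at fixed $d$, and $\kappa_d$ is defined by a limit with no known closed form. For the kernel scores we proved that the bias is downward only under the conditions of Corollary 1. Extending the trade-off to other training losses is the main open direction.

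## Appendix A Proofs

We use two standard facts repeatedly. If $S_1,\dots,S_J$ are independent, then $\sum_jI(V;S_j)\le I(V;(S_j)_j)$. If $T$ is discrete with entropy $H(T)$, then $I((V,T);S)\le I(V;S)+H(T)$. Constants written $C$ do not depend on $n$ or $\varepsilon$.

### A.1 Proof of Proposition 1

Write $X=X_J$, where $J$ is uniform and independent of $(S,Q_n)$. Given $(S,Q_n)$ the law of $Y$ is $Q_n$, so $I(S;Y\mid Q_n)=0$. Therefore

$$I(X;Y)\le I(X;Q_n)+I((S,J);Y\mid Q_n)\le\frac1n\sum_iI(X_i;Q_n)+\log n\le\iota .$$

Since $X\sim P$, the first claim follows.

Put $a=\mathbb E(X-Y)\cdot(Y-m)$ and $z^2=\mathbb E|Y-m|^2$. Optimizing $t$ in the expectation of (2) shows that $|a|\le\varepsilon z$. Hence
$$z^2=\operatorname{Tr}\operatorname{Cov}(P)-\mathbb E|X-Y|^2-2a\le\operatorname{Tr}\operatorname{Cov}(P)-\mathrm{Dist}_P(\iota)+2\varepsilon z .$$
Solve for $z$ and use $\mathbb E\operatorname{Tr}\operatorname{Cov}(Q_n)\le z^2$. ∎

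### A.2 The universal curve and a patch decomposition

For $\beta,\eta>0$ define

$$L_\eta(\beta)=\inf\Big\{N^{2/d}\,\mathbb EW_2^2(\widehat\mu_N,Q)+\beta\,I(Q;S')/N\Big\}.$$

The infimum is over $N\ge1/\eta$, probability measures $\mu\le(1+\eta)U$, and generators $Q$ for an i.i.d. sample $S'$ of size $N$ from $\mu$. Each $L_\eta$ is concave and nondecreasing, with values in $[0,c_d]$ by (1). So is the increasing limit $L=\lim_{\eta\downarrow0}L_\eta$. Set

$$\kappa_d(r)=\sup_{\beta>0}\big(L(\beta)-\beta r\big),\qquad L(w,\beta)=wL(\beta/w).$$

Taking $r$ to be the right derivative of $L$ at $\beta/w$ shows that

$$L(w,\beta)=\min_{r\ge0}\big(w\kappa_d(r)+\beta r\big).\tag{5}$$

Multiplying $w$ by $c>0$ multiplies $L(w,\beta)$ by a factor between $1$ and $c$. The same holds for $L_\eta(w,\beta)=wL_\eta(\beta/w)$.

Let $A$ be a continuous field of positive definite $D\times D$ matrices. Write $|v|_{A(x)}^2=v^\top A(x)v$, and let $\det_xA$ be the determinant of this form on the tangent space at $x$. Put

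$$w_A(x)=(\det\nolimits_xA)^{1/d}\,p(x)^{-2/d}\in L^1(P).$$

**Lemma 1.** For small $\varepsilon>0$ there are finitely many disjoint compact sets $B_j\subset M$ of diameter at most $\varepsilon$ and mass $m_j=P(B_j)>0$, numbers $w_j>0$, and affine maps $\Lambda_j:\mathbb R^D\to\mathbb R^d$ with the following properties.

1. $|w_A/w_j-1|\le\varepsilon$ on $B_j$, and $\int_{M\setminus\bigcup B_j}(1+w_A)\,dP\le\varepsilon$.
2. $\Lambda_j$ is a chart on a neighborhood of $B_j$ in $M$ and maps $B_j$ onto $[0,1]^d$. The image of $P(\cdot\mid B_j)$ has density in $[1-\varepsilon,1+\varepsilon]$.
3. Let $a_j=w_jm_j^{2/d}$ and $x\in B_j$. Then $|x-y|^2_{A(x)}\ge(1-\varepsilon)a_j|\Lambda_jx-\Lambda_jy|^2$ for all $y\in\mathbb R^D$. For $y\in B_j$, also $|x-y|^2_{A(x)}\le(1+\varepsilon)a_j|\Lambda_jx-\Lambda_jy|^2$.

*Proof.* Let $x_0$ be a continuity point of $p$ with $p(x_0)>0$. Let $\Lambda$ be $A(x_0)^{1/2}$ followed by orthogonal projection onto the image of the tangent space, which we identify with $\mathbb R^d$. Then $|\Lambda v|\le|v|_{A(x_0)}$, with equality for tangent $v$.

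On a small ball around $x_0$, the map $\Lambda$ is a chart of $M$ and chords of $M$ are nearly tangent. On that ball $p$, $A$ and the Jacobian of $\Lambda$ are as close as we wish to $p(x_0)$, $A(x_0)$ and $(\det_{x_0}A)^{1/2}$. By the Vitali–Besicovitch covering theorem, finitely many disjoint balls of this kind carry all but $\varepsilon/2$ of the measure $(1+w_A)P$.

Fill their images with finitely many disjoint closed cubes, losing at most another $\varepsilon/2$. For such a cube, of side $s$, let $B_j$ be its preimage under the chart. Let $w_j=w_A(x_0)$, and let $\Lambda_j$ be the appropriate translate of $\Lambda/s$. Then $m_j$ is close in ratio to $p(x_0)s^d(\det_{x_0}A)^{-1/2}$, so $a_j/s^2$ is as close to $1$ as we wish. ∎

**Lemma 2.** $\limsup_n h^{-2}\,\mathbb EW_2^2(\widehat P_n,P)\le c_d\int p^\alpha dx$.

*Proof.* Write $e(\mu)=\limsup h^{-2}\mathbb EW_2^2(\widehat\mu_n,\mu)$. Consider a finite mixture $\mu=\sum\theta_j\mu_j$ with bounded support, and let $N_j$ be the number of sample points drawn from $\mu_j$. Couple their empirical measure optimally with $\mu_j$, give this coupling weight $\min(N_j/n,\theta_j)$, and couple the remaining mass arbitrarily. We call this the *mixture coupling*.

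The remaining mass has expectation $O(n^{-1/2})=o(h^2)$. By Jensen's inequality, $\mathbb EN_j^\alpha\le(n\theta_j)^\alpha$, so

$$\text{part }j\text{ has expected cost at most }\big(\theta_j^\alpha e(\mu_j)+o(1)\big)h^2.\tag{6}$$

Finitely many Lipschitz charts cover $\operatorname{supp}P$. Hence (6) and the cube bound of Section 3.1 give $e(\mu)\le C$ for every $\mu$ on $\operatorname{supp}P$.

Now apply Lemma 1 with $A=\mathrm{Id}$, and let $U_j$ be the lift of $U$ to $B_j$. Then $P$ equals $\sum(1-\varepsilon)m_jU_j$ plus a nonnegative remainder of mass at most $2\varepsilon$, and $e(U_j)\le(1+\varepsilon)a_jc_d$. By (6), $e(P)\le(1+\varepsilon)c_d\sum m_jw_j+C\varepsilon^\alpha$. Let $\varepsilon\to0$. ∎

### A.3 Matching bounds for the Lagrangian

**Lemma 3 (Localization).** Let $(X,Y)$ be drawn from any couplings $\pi_n$ of $\widehat P_n$ and $Q_n$ with $\mathbb E|X-Y|^2=O(h^2)$. For all $A$ and all $\beta,\rho>0$,

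$$\liminf_n\Big\{h^{-2}\,\mathbb E\big[|X-Y|_{A(X)}^2;\ |X-Y|\le\rho\big]+\beta\frac{I(Q_n;S)}n\Big\}\ge\int L(w_A,\beta)\,dP .$$

The same holds along subsequences.

*Proof.* Take the patches of Lemma 1 with $\varepsilon<\rho/2$. We split $Q_n$ into one generator per patch, using $o(n)$ nats of side information.

*Step 1: modifying the coupling.* Let $t=h^{3/4}$, and partition $\mathbb R^D$ into cubes of side $\delta=t/\log n$. Let $\mathcal C_j$ consist of the cubes within distance $t$ of $B_j$ and at distance more than $t$ from $\operatorname{supp}P\setminus B_j$. Conditionally on $(S,Q_n,\pi_n)$, define $Y^*$ on the event $X\in B_j$ as follows.

- If $Y$ lies in no cube of $\mathcal C_j$, let $Y^*$ be the center of the cube containing $X$.
- If $Y\in b\in\mathcal C_j$, obtain $Y^*$ from a maximal coupling of the law of $Y$ given $\{X\in B_j,\,Y\in b\}$ with $Q_n(\cdot\mid b)$.

For large $n$, the first case requires that $|X-Y|>t$ or that $X$ is within $3t$ of $\operatorname{supp}P\setminus B_j$. The latter puts $\Lambda_jX$ within $O(t)$ of the boundary of the unit cube. So this case has probability $O(h^2/t^2+t)=O(h^{1/2})$.

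In the second case, the measure $\pi_n(B_j\times\cdot)$ is dominated by $Q_n$. The mass moved inside $b$ is therefore at most $Q_n(b)-\pi_n(B_j\times b)$. This difference comes from pairs with $|x-y|>t$, so the total moved mass has expectation $O(h^{1/2})$. In this case we also have $|X-Y|\le\rho$ for large $n$.

Since $h^{1/2}\delta^2=o(h^2)$, Minkowski's inequality gives

$$\mathbb E\big[|\Lambda_jX-\Lambda_jY^*|^2;\,X\in B_j\big]\le\mathbb E\big[|\Lambda_jX-\Lambda_jY|^2;\,X\in B_j,\ |X-Y|\le\rho\big]+o(h^2).\tag{7}$$

*Step 2: side information.* The conditional law of $Y^*$ given $X\in B_j$ is a mixture of the measures $Q_n(\cdot\mid b)$ and of point masses at cube centers. It has $O(t^{-d}(t/\delta)^D)=O(n^{3/4}\log^Dn)$ possible components. Round the weights to multiples of $n^{-2}$, keeping zero weights at zero and the sum at one, and call the result $Q_{n,j}$. Rounding moves mass $O(1/n)$ within a bounded set, at cost $o(h^2)$.

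The list $T$ of all rounded weights has $H(T)=o(n)$, and each $Q_{n,j}$ is a function of $(Q_n,T)$. Let $Z$ record which patch, if any, contains each $X_i$. Given $Z$, the subsamples $S_j$ in the patches are independent i.i.d. samples, of sizes $N_j$. As $Z$ is a function of $S$,

$$\sum_jI(Q_{n,j};S_j\mid Z)\le I((Q_n,T);S\mid Z)\le I(Q_n;S)+o(n).\tag{8}$$

*Step 3: summing over patches.* Let $\omega_j$ be the $W_2$ distance between the images under $\Lambda_j$ of $Q_{n,j}$ and of the empirical measure of $S_j$. By (7), (8) and Lemma 1, the expression in the statement is at least

$$\sum_j\Big\{(1-\varepsilon)a_jh^{-2}\,\mathbb E\Big[\frac{N_j}n\omega_j^2\Big]+\frac\beta nI(Q_{n,j};S_j\mid Z)\Big\}-o(1).$$

With probability tending to one, $N_j\ge1/\varepsilon$ and $|N_j/(nm_j)-1|\le\varepsilon$. Conditionally on such a value of $Z$, the definition of $L_\varepsilon$ bounds the $j$-th term below by $(1-\varepsilon)^3m_jL_\varepsilon(w_j,\beta)$. The lower limit is therefore at least $(1-C\varepsilon)\int L_\varepsilon(w_A,\beta)\,dP-c_d\varepsilon$. Let $\varepsilon\downarrow0$ and use monotone convergence. ∎

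Define
$$\Psi_n(\beta)=\inf_{Q}\big\{h^{-2}\mathbb EW_2^2(\widehat P_n,Q)+\beta I(Q;S)/n\big\},\qquad\Psi(\beta)=\int L(p^{-2/d},\beta)\,dP .$$

**Lemma 4.** $\Psi_n(\beta)\to\Psi(\beta)$ for every $\beta>0$.

*Proof.* Near-minimizers have expected loss $O(h^2)$ by Lemma 2, so Lemma 3 gives the lower bound.

For the upper bound, take patches for $A=\mathrm{Id}$. For each $j$ choose $N_j\ge\varepsilon^{-3}$, a law $\mu_j\le(1+\varepsilon)U$, and a learner for $N_j$ samples from $\mu_j$ whose expected loss $\ell_j$ and information $I_j$ satisfy
$$w_jN_j^{2/d}\ell_j+\beta I_j/N_j\le L(w_j,\beta)+\varepsilon .$$
By projection we may assume that its output is supported in the unit cube.

*Construction.* Split the cube $\Lambda_jB_j$ into $q_j^d$ equal subcubes. Put $\theta_j=m_jq_j^{-d}\frac{1-\varepsilon}{1+\varepsilon}$, and take the largest $q_j$ with $n\theta_j\ge(1+\varepsilon)N_j$. For large $n$,
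$$(1-C\varepsilon)nm_j\le q_j^dN_j\le nm_j .$$
Place a rescaled copy of $\mu_j$ of mass $\theta_j$ in each subcube and lift it to $B_j$. The sum of these copies is dominated by $P$. We can therefore label each sample point as drawn from one of the copies or from the remainder.

Call a subcube *full* if its copy receives at least $N_j$ points. By Chebyshev's inequality this has probability at least $1-2\varepsilon$. In each full subcube, run an independent rescaled copy of the learner on the first $N_j$ of these points. Lift its output to $B_j$ and give it weight $N_j/n$. The number $\nu$ of unused points has $\mathbb E\nu\le C\varepsilon n$. Replace each unused point by its nearest neighbor in a fixed $h$-net of $\operatorname{supp}P$, with weight $1/n$. The net has at most $Cn$ points.

*Loss.* The expected loss is at most
$$\sum_j\frac{q_j^dN_j}n(1+\varepsilon)a_jq_j^{-2}\ell_j+C\varepsilon h^2\le h^2\Big((1+\varepsilon)\sum_jm_jw_jN_j^{2/d}\ell_j+C\varepsilon\Big).$$

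*Information.* Run the learners in the other subcubes too, completing their inputs with fresh draws. The inputs are then independent with the correct laws, so all outputs together carry at most $\sum_jq_j^dI_j\le n\sum_jm_jI_j/N_j$ nats about $S$.

The generator is determined by these outputs, the set of full subcubes, and the histogram of the unused points on the net. There are at most $\varepsilon^3n$ subcubes. Given $\nu$, there are at most $(Cn/\nu)^\nu$ histograms. By Jensen's inequality, these two additional items have entropy at most $Cn\varepsilon\log(1/\varepsilon)+o(n)$.

Adding the two bounds and letting $\varepsilon\to0$ proves the lemma. ∎

### A.4 The zero-rate constant

We now show that $\sup_\beta L(\beta)=c_d$. The idea is to build local dual potentials whose mean is nearly zero at every point. A generator can exploit such a potential only if it has information about the nearby sample points.

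Let $x_1,\dots,x_N$ be i.i.d. from $U$, and give $[0,1]^d$ either the Euclidean or the flat torus distance. Let $W$ be the resulting Wasserstein distance between $U$ and $\widehat U_N$. Let $u(y)$ be the displacement of $y$ under the optimal map, which is unique almost everywhere. Kantorovich duality gives numbers $f_i$ and a function

$$g(y)=\min_i\big(\operatorname{dist}(x_i,y)^2-f_i\big),\qquad\int g\,dU=0,$$

such that $f_i+g(y)=|u(y)|^2$ when $y$ is sent to $x_i$. Thus $\frac1N\sum f_i=W^2$ and $\nabla g=-2u$ almost everywhere. The last identity determines $(f,g)$, so on the torus the pair is covariant under translations. Write $\|f\|^2=\frac1N\sum f_i^2$ and $\|g\|^2=\int g^2dU$.

**Lemma 5.** For both distances, $\mathbb E(\|f\|^2+\|g\|^2)=o(N^{-2/d})$.

*Proof.* Moving one point changes $W^2$ by at most $d/N$. Hence $\operatorname{Var}W^2=O(1/N)$ and $\mathbb EW^4=O(N^{-4/d})$.

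Let $\psi_l$ be the nonconstant orthonormal eigenfunctions of $-\Delta$, with Neumann or periodic boundary conditions and eigenvalues $\lambda_l\uparrow\infty$. Taylor's formula gives

$$\lambda_l\langle g,\psi_l\rangle=-2\int u\cdot\nabla\psi_l\,dU=-\frac2N\sum_i\psi_l(x_i)+O_l(W^2).$$

So $\mathbb E\langle g,\psi_l\rangle^2=O_l(N^{-4/d})$. Also $\sum_{l\ge l_0}\langle g,\psi_l\rangle^2\le4W^2/\lambda_{l_0}$. Letting $N\to\infty$ and then $l_0\to\infty$ proves the claim for $g$.

The function $g$ is $2\sqrt d$-Lipschitz with mean zero, so $\|g\|_\infty^{d+2}\le C\|g\|^2\le CW^2$. Since $f_i\le-g(x_i)$, we have $|u|^2\le2\|g\|_\infty$. Therefore
$$\|f\|^2\le2\|g\|^2+2\int|u|^4dU\le2\|g\|^2+CW^{2+2/(d+2)}.$$
The bound on $\mathbb EW^4$ shows that the last term has expectation $o(N^{-2/d})$. ∎

**Lemma 6.** The torus cost $W_{\mathbb T}$ satisfies $N^{2/d}\,\mathbb EW_{\mathbb T}^2\to c_d$.

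*Proof.* The upper bound follows from (1). For the lower bound, let $(f,g)$ be the Euclidean potentials, and let $\psi$ be Lipschitz on the torus with values in $[0,1]$. For any coupling $\pi$ of $\widehat U_N$ and $U$, multiply $f_i+g(y)\le|x_i-y|^2$ by $\min(\psi(x_i),\psi(y))$ and integrate. This gives

$$\frac1N\sum_i\psi(x_i)f_i+\int\psi g\,dU\le\int\min(\psi(x),\psi(y))|x-y|^2d\pi+\operatorname{Lip}(\psi)\,\|\operatorname{dist}_{\mathbb T}\|_{L^2(\pi)}(\|f\|+\|g\|).$$

Fix a nonzero Lipschitz function $\chi$ with values in $[0,1]$, supported in $[\frac14,\frac34]^d$. We apply the inequality twice. Both times, its last term has expectation $o(N^{-2/d})$ by Lemma 5.

First take $\psi=\chi$ and the optimal torus coupling. The two distances agree on the support of $\chi$. By translation covariance, the first term on the right has expectation at most $(\int\chi)\,\mathbb EW_{\mathbb T}^2$.

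Then take $\psi=1-\chi$ and the mixture coupling for a partition into $q^d$ equal subcubes $c$. By (6), that term has expectation at most $N^{-2/d}\big(c_d\,q^{-d}\sum_c\sup_c(1-\chi)+o(1)\big)$.

The two left sides add up to the Euclidean cost. Letting $N\to\infty$ and then $q\to\infty$ gives
$$c_d\le\Big(\int\chi\Big)\liminf_N N^{2/d}\,\mathbb EW_{\mathbb T}^2+c_d\Big(1-\int\chi\Big),$$
which is the lower bound. ∎

**Lemma 7.** $\kappa_d(0)=\sup_\beta L(\beta)=c_d$.

*Proof.* *Step 1: potentials on one cube.* Fix a small $\varepsilon>0$. Let $\partial(x)$ be the distance from $x$ to the boundary of the unit cube, and let $\chi=\min(1,\partial/\varepsilon)$. From the torus potentials define

$$F_i=\chi(x_i)f_i-\frac{f_i^2}{4\varepsilon^3},\qquad G(y)=\chi(y)g(y)-\frac{g(y)^2}{4\varepsilon^3}.$$

These are bounded by a constant depending only on $\varepsilon$ and $d$. The inequality $za-a^2/(4\varepsilon^3)\le\varepsilon^3z^2$ gives

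$$F_i\le\varepsilon\,\partial(x_i)^2,\qquad G(y)\le\varepsilon\,\partial(y)^2,\qquad F_i+G(y)\le(1+\varepsilon)|x_i-y|^2.\tag{9}$$

For the third bound, first split off $\min(\chi(x_i),\chi(y))(f_i+g(y))\le|x_i-y|^2$, and then take $z=|\chi(x_i)-\chi(y)|\le|x_i-y|/\varepsilon$.

By translation covariance, $\mathbb E[f_i\mid x_i]=\mathbb EW_{\mathbb T}^2$. Likewise $\mathbb Eg(y)=0$ and $\mathbb Eg(y)^2=\mathbb E\|g\|^2$ for every $y$. Lemmas 5 and 6 then give, for all large $N$ and every $y$,

$$\mathbb E\,\frac1N\sum_iF_i\ge(c_d-C\varepsilon)N^{-2/d},\qquad\mathbb EG(y)\ge-\varepsilon N^{-2/d}.\tag{10}$$

*Step 2: gluing.* Let $P=U$ and $n=Kq^d$, where $K$ is a large integer depending on $\varepsilon$. Split the unit cube into $q^d$ equal cells $c$, containing $N_c$ sample points. If $N_c\ge K/2$, rescale $c$ to the unit cube, apply Step 1 to its points, and multiply the potentials by $K^{2/d}$. Otherwise set them to zero. This defines $F_1,\dots,F_n$ and a function $G$ with $|G|\le C_1=C_1(\varepsilon,K)$. For all $i$ and $y$,

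$$F_i+G(y)\le(1+\varepsilon)h^{-2}|X_i-y|^2.\tag{11}$$

Within one cell this is the third bound in (9). For different cells it follows from the first two, because the distances of $X_i$ and $y$ to their cell boundaries sum to at most $|X_i-y|$.

Each $N_c$ is binomial with mean $K$. For $K$ large, (10) therefore gives, uniformly in $q$ and $y$,
$$\mathbb E\,\frac1n\sum_iF_i\ge c_d-C\varepsilon,\qquad\mathbb EG(y)\ge-2\varepsilon .$$

*Step 3: heavy cells.* Let $Q$ be a generator supported in the unit cube, with expected loss at most $c_dh^2$. Call a cell *heavy* if $Q(c)>t/n$. At most $(2z+1)^dn/t$ cells lie within $z$ steps of a heavy cell in the maximum norm. If $Y$ lies in a heavy cell, then either $X$ lies in one of these cells or $|X-Y|\ge zh$. Since $\mathbb E\sum_cN_c^2\le n(K+1)$, the Cauchy–Schwarz and Markov inequalities give

$$\Pr(Y\text{ lies in a heavy cell})\le\sqrt{(2z+1)^d(K+1)/t}+c_d/z^2 .$$

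Choose $z$ and then $t$ so that this is at most $\varepsilon/C_1$.

*Step 4: decoupling.* Let $\Phi(S,Q)$ be the integral of $G$ against $Q$ over the cells that are not heavy. For fixed $Q$ its mean is at least $-2\varepsilon$. Changing one sample point affects at most two cells, and so changes $\Phi$ by at most $4C_1t/n$. The exponential form of McDiarmid's inequality gives, for fixed $Q$ and $\lambda>0$,
$$\log\mathbb Ee^{-\lambda\Phi}\le2\varepsilon\lambda+2\lambda^2C_1^2t^2/n .$$
The Donsker–Varadhan inequality with $\lambda=n/\beta$ now yields, under the joint law of $(S,Q)$,
$$\mathbb E\Phi\ge-\beta I(Q;S)/n-2\varepsilon-2C_1^2t^2/\beta .$$
Take $\beta=C_1^2t^2/\varepsilon$ and integrate (11) against the optimal coupling. We obtain
$$(1+\varepsilon)h^{-2}\,\mathbb EW_2^2(\widehat U_n,Q)+\beta I(Q;S)/n\ge c_d-C\varepsilon .$$
This is trivial for generators with larger loss, and projection onto the cube removes the restriction on the support. Letting $q\to\infty$, Lemma 4 for $P=U$ gives $(1+\varepsilon)L(\beta)\ge c_d-C\varepsilon$. Since $L\le c_d$, the lemma follows. ∎

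### A.5 Proof of Theorem 1

The function $\kappa_d$ is convex, nonincreasing and lower semicontinuous with values in $[0,c_d]$, so it is continuous. By (5), $\Psi(\beta)=\inf_{R\ge0}(\mathcal E_P(R)+\beta R)$. Since $\mathcal E_P$ is bounded, convex and nonincreasing, duality gives

$$\mathcal E_P(R)=\sup_{\beta>0}\big(\Psi(\beta)-\beta R\big)\tag{12}$$

for $R>0$. At $R=0$, both sides equal $c_d\int p^\alpha dx$, by Lemma 7 and monotone convergence.

(i) We may pass to a subsequence that attains the lower limit and has expected loss $O(h^2)$. Replacing $Q_n$ by $Q_n'$ changes the expected loss by $o(h^2)$. Apply Lemma 3 with $A=\mathrm{Id}$, and then (12).

(ii) For $R=0$, combine (i) with Lemma 2. For $R>0$, let $\mathcal E_n(R)$ be the infimum of $h^{-2}\mathbb EW_2^2(\widehat P_n,Q)$ subject to $I(Q;S)\le Rn$. This function is nonincreasing and uniformly bounded. It is convex because mutual information is convex in the channel. Hence $\mathcal E_n(R)=\sup_{\beta>0}(\Psi_n(\beta)-\beta R)$.

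The functions $\Psi_n$ and $\Psi$ are nonnegative, nondecreasing and uniformly bounded. So for any $\beta_0>0$, this supremum and the one in (12) are within $\beta_0R$ of the maxima over one fixed finite grid of mesh $\beta_0$. Lemma 4 now gives $\mathcal E_n(R)\to\mathcal E_P(R)$.

(iii) Lemma 7 gives $\kappa_d(0)=c_d$, and Jensen's inequality gives $\mathcal E_U=\kappa_d$. The lower bound then follows from (ii) and Proposition 1.

For the upper bound, put $b=e^{r-1}-1$ and $q=\lfloor(bn)^{1/d}\rfloor$. Move each sample point to the center of its cell in a grid of $q^d$ cells. The expected loss is at most $d/(12q^2)$, and the number of possible outputs is at most $\binom{q^d+n}n\le(e(b+1))^n=e^{rn}$. Apply (i).

Finally, a positive convex function that tends to zero at infinity is strictly decreasing. ∎

### A.6 Proof of Proposition 2

Start from the generators of Theorem 1(ii), projected onto a ball that contains $\operatorname{supp}P$. Fix a period larger than the diameter of this ball. Let $\mathcal V_n$ consist of the signed coordinate vectors multiplied by sines or cosines of that period, with frequencies in $\{-n,\dots,n\}^D$. Put $\zeta=h^{9/4}$.

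While some $v\in\mathcal V_n$ has $s_n(v)>\zeta$, push the generator forward by $\mathrm{id}+\zeta v$, project onto the ball, and recompute the coupling. By (2), each step lowers the loss by at least $\zeta^2$. The expected number of steps is thus $O(h^2/\zeta^2)=O(\sqrt n)$, and the list of steps has entropy $O(\sqrt n\log n)$. The resulting sequence is therefore efficient at rate $R$.

At termination, $|s_n(v)|\le\zeta$ on $\mathcal V_n$. On the ball, any smooth field agrees with a smooth periodic one. The Fourier coefficients of the latter are absolutely summable, with tail $O(1/n)$ beyond frequency $n$. Hence $|s_n(v)|\le C_v(\zeta+1/n)=o(h^2)$. ∎

### A.7 Proof of Theorem 2

*Step 1: long edges.* Glue $\pi_n$ to an optimal coupling of $Q_n$ and $Q_n'$. This gives a point $Y'$ with $\mathbb E|Y-Y'|^2=o(h^2)$. Lemma 3, (12) and efficiency imply that $\mathbb E[|X-Y'|^2;\,|X-Y'|>\rho]=o(h^2)$ for each $\rho>0$. Also,
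$$|X-Y|^2\,\mathbf 1_{|X-Y|>2\rho}\le4|X-Y'|^2\,\mathbf 1_{|X-Y'|>\rho}+4|Y-Y'|^2 .$$
Since $|X-Y|$ is bounded and $\rho$ is arbitrary,

$$\mathbb E|X-Y|^3=o(h^2),\qquad\mathbb EW_2^4(\widehat P_n,Q_n)\le\mathbb E|X-Y|^4=o(h^2).\tag{13}$$

*Step 2: the residual covariance.* Pass to a subsequence along which the matrix-valued measures
$$h^{-2}\,\mathbb E\big[(X-Y)(X-Y)^\top;\,X\in dx\big]$$
converge weakly to a measure $\mathsf M$ on $\operatorname{supp}P$. Using $Y'$ in place of $Y$ gives the same limit. The measure $\tau=\operatorname{Tr}\mathsf M$ has mass $\mathcal E_P(R)$. By Lemma 3, for all $A$ and $\beta$,

$$\int\operatorname{Tr}(A\,d\mathsf M)+\beta R\ge\int L(w_A,\beta)\,dP.\tag{14}$$

Suppose first that $R>0$. The convex function $\mathcal E_P$ tends to zero at infinity. It is positive, because $p$ is bounded and a feasible allocation is at most $2R$ with probability at least $1/2$. It therefore has a subgradient $-\beta<0$ at $R$. For this $\beta$, (14) is an equality at $A=\mathrm{Id}$.

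Write $w=p^{-2/d}$, and let $[r_-(x),r_+(x)]$ be the interval of minimizers in (5) at $w(x)$. The function $L(\cdot,\beta)$ is concave and $c_d$-Lipschitz. At $w(x)$ its right derivative is $\kappa_d(r_+(x))$ and its left derivative is $\kappa_d(r_-(x))$.

Take $A=\mathrm{Id}+sB$, where $B$ is a bounded continuous symmetric field, and put $b=\operatorname{Tr}(\Pi B)/d$. Then $w_A=w(1+sb+O(s^2))$ uniformly. Differentiating (14) at $s=0^+$, by dominated convergence, gives

$$\int\operatorname{Tr}(B\,d\mathsf M)\ge\int\big(b^+\kappa_d(r_+)-b^-\kappa_d(r_-)\big)\,w\,dP.\tag{15}$$

Only the values of $B$ on $\operatorname{supp}P$ matter here. Applying (15) to $\pm(B-b\,\mathrm{Id})$ shows that
$$\int\operatorname{Tr}(B\,d\mathsf M)=\int b\,d\tau .$$
Applying it to $\pm b\,\mathrm{Id}$, for arbitrary continuous $b\ge0$, shows that
$$\kappa_d(r_+)\,wP\le\tau\le\kappa_d(r_-)\,wP .$$
Hence $\tau=\kappa_d(r)\,wP$ for a measurable function $r\in[r_-,r_+]$. Integrating (5) gives $\mathcal E_P(R)+\beta\int r\,dP=\Psi(\beta)=\mathcal E_P(R)+\beta R$. So $\int r\,dP=R$, and $r$ is an optimal allocation.

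If $R=0$, let $\beta\to\infty$ in (14). The right side becomes $c_d\int w_A\,dP$, with equality at $A=\mathrm{Id}$. The same argument then applies with $r_\pm=0$. In both cases,

$$\mathsf M(dx)=\tfrac1d\,\Pi_x\,\kappa_d(r(x))\,p(x)^\alpha dx.\tag{16}$$

*Step 3: the bias.* Since $X\sim P$, Taylor's formula gives
$$\int f\,dP-\mathbb E\!\int f\,dQ_n=\mathbb E\,s_n(\nabla f)+\tfrac12\mathbb E\big[(X-Y)^\top\nabla^2f(X)(X-Y)\big]+O(\mathbb E|X-Y|^3).$$
Together with (13) and (16), this is (4).

*Step 4: the fluctuations.* Let $v\ne0$ be a bounded Lipschitz field. Let $t$ be $s_n(v)/\|v\|_\infty^2$ rounded to a multiple of $1/n$. Then $t$ is bounded and takes $O(n)$ values, so $(\mathrm{id}+tv)_\#Q_n$ has memorization rate at most $R$. By (2), its loss is at most
$$W_2^2(\widehat P_n,Q_n)-s_n(v)^2/\|v\|_\infty^2+O(n^{-2}).$$
Theorem 1(i) and efficiency force $\mathbb E\,s_n(v)^2=o(h^2)$. Finally,
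$$\int f\,d(P-Q_n)=\int f\,d(P-\widehat P_n)+s_n(\nabla f)+O\big(W_2^2(\widehat P_n,Q_n)\big).$$
The first term has second moment $O(1/n)$, the second has just been bounded, and (13) bounds the third. ∎

### A.8 Proof of Corollary 1

The limits use only the bounded supports and the following three properties, in which $f$ is any smooth function:

$$h^{-2}\,\mathbb E\!\int f\,d(P-Q_n)\to\mathcal B(f),\qquad\mathbb E\Big(\int f\,d(P-Q_n)\Big)^2=o(h^2),\qquad\mathbb EW_2^2(P,Q_n)=O(h^2).\tag{17}$$

These follow from Theorem 2, stationarity and Lemma 2.

**(a)** Center $P$ at the origin. Apply the first property to $f(x)=x_ix_j$ and the second to $f(x)=x_i$.

**(b)** Write $k(x,x')^2=\int e^{\mathrm i\xi\cdot(x-x')}d\gamma(\xi)$, where $\gamma$ is Gaussian. Then

$$\mathrm{RKE}(Q)^{-1}-\mathrm{RKE}(P)^{-1}=2\int\Gamma_P\,d(Q-P)+\int\Big|\int e^{\mathrm i\xi\cdot x}d(Q-P)\Big|^2d\gamma(\xi).\tag{18}$$

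The last integrand is at most $|\xi|^2W_2^2(P,Q)$. By (17) and dominated convergence, the last term has expectation $o(h^2)$ for $Q=Q_n$. This proves the limit. Differentiating $k^2$ gives

$$-2\mathcal B(\Gamma_P)=\frac2{\sigma^2}\iint k(x,x')^2\Big(1-\frac{2|\Pi_x(x-x')|^2}{d\sigma^2}\Big)\kappa_d(r(x))\,p(x)^\alpha dx\,dP(x').$$

Under the bandwidth condition, the factor in parentheses is nonnegative, and it is positive near the diagonal.

**(c)** Let $e_j$ be orthonormal eigenfunctions of $C_P$ in the reproducing kernel Hilbert space, with decreasing eigenvalues $\lambda_j=\int e_j^2dP$. Functions in the unit ball of this space extend to entire functions that are uniformly bounded on bounded sets. Also, $p$ is bounded below on some cube. It follows that all $\lambda_j$ are positive.

Fix a ball containing $\operatorname{supp}P$, and an order $l$. By Cauchy's estimates, for every $a>0$, the Taylor polynomial of degree $N$ approximates such a function on the ball within $C_ae^{-aN}$ in $C^l$. The min–max principle then gives $\lambda_j\le Ce^{-cj^{1/d}}$.

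Expanding in Legendre polynomials shows that, for some $b$, the $C^l$ norm on the ball of a polynomial of degree $N$ is at most $Ce^{bN}$ times its $L^2$ norm on the cube. Hence $\|e_j\|_{C^l}\le Ce^{bN}(\lambda_j^{1/2}+e^{-3bN})$ for all $N$. Optimizing over $N$ gives

$$\|e_j\|_{C^l}\le C\lambda_j^{1/3}.\tag{19}$$

In particular, $V_P=\sum_j\log(1/\lambda_j)\,e_j^2$ is smooth, and $\int V_P\,dP=\log\mathrm{Vendi}(P)$.

For compactly supported $Q$, let $z_{ij}=\int e_ie_j\,d(Q-P)$. We claim that

$$\frac12\sum_{i,j}z_{ij}^2\le\int V_P\,dQ-\log\mathrm{Vendi}(Q)\le\sum_{i,j}\frac{z_{ij}^2}{\sqrt{\lambda_i\lambda_j}}.\tag{20}$$

Let $A$ and $B$ be the compressions of $C_Q$ and $C_P$ to the span of $e_1,\dots,e_J$, and consider $\operatorname{Tr}A(\log A-\log B)-\operatorname{Tr}(A-B)$. Klein's inequality bounds this below by $\frac12\operatorname{Tr}(A-B)^2$. Operator concavity of the logarithm bounds it above by
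$$\sum_{i,j\le J}z_{ij}^2\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j},$$
and each divided difference is at most $(\lambda_i\lambda_j)^{-1/2}$. As $J\to\infty$, the eigenvalues of $A$ increase to those of $C_Q$. Monotone convergence gives (20).

For $Q=Q_n$, (17) and (19) give both $\mathbb Ez_{ij}^2=o(h^2)$ and $\mathbb Ez_{ij}^2\le Ch^2(\lambda_i\lambda_j)^{2/3}$. Since $\sum_j\lambda_j^{1/6}<\infty$, the right side of (20) has expectation $o(h^2)$. The limit follows from (17) with $f=V_P$.

For the sign, apply the left inequality of (20) to the translate of $P$ by a vector $a$. This translate has the same Vendi score as $P$, and
$$\tfrac12\sum z_{ij}^2=\int\big(\Gamma_P(x)-\Gamma_P(x+a)\big)\,dP(x).$$
So $a\mapsto\int(V_P+\Gamma_P)(x+a)\,dP(x)$ is minimized at $a=0$. Its Laplacian there is nonnegative, which gives

$$\int\Delta V_P\,dP\ge-\int\Delta\Gamma_P\,dP=\int|\xi|^2\Big|\int e^{\mathrm i\xi\cdot x}dP\Big|^2d\gamma(\xi)>0 .$$

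When $P$ is uniform and $R=0$, $\mathcal B(f)$ is a positive multiple of $\int\Delta f\,dP$. Both limits are therefore positive.

Finally, take $Q=\widehat P_n$. The covariance deficit is $\operatorname{Cov}(P)/n$. The linear terms in (18) and (20) are unbiased, and the quadratic terms have expectation $O(1/n)$, using (19) for the latter. ∎

### A.9 Proof of Theorem 3

Write $W=W_2(\widehat P_n,Q_n)$, and let $y_b$ be the center of the cube $b$. The added noise has mean zero and covariance $\Sigma_b$, and its length is at most $(D\operatorname{Tr}\Sigma_b)^{1/2}$. By Jensen's inequality,
$$\sum_bQ_n(b)(\operatorname{Tr}\Sigma_b)^{3/2}\le\int|x-y|^3d\pi_n .$$
Taylor's formula then shows that each of the two quantities
$$\int f\,d(\widetilde Q_n-Q_n)\qquad\text{and}\qquad\int f\,d(\widehat P_n-Q_n)-s_n(\nabla f)$$
equals
$$\frac12\sum_bQ_n(b)\operatorname{Tr}\big(\nabla^2f(y_b)\Sigma_b\big)+O\Big(\frac{W^2}{\log n}+\int|x-y|^3d\pi_n\Big).$$
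Subtract them and take expectations. Stationarity and (13) give $\mathbb E\int f\,d(\widetilde Q_n-P)=o(h^2)$.

Moreover, $|\int f\,d(\widetilde Q_n-Q_n)|\le C_fW^2$ and $W_2(\widetilde Q_n,Q_n)\le W$, and the measures $\widetilde Q_n$ are supported in a fixed ball. By (13) and Theorem 2, they satisfy (17) with $\mathcal B=0$. The argument of Appendix A.8 then shows that all three limits vanish. ∎
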